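# A certificate-sensitive algorithm for sum-of-linear-ratios problems, with a threshold at three ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimizing a sum of $p$ linear ratios over a polytope, with $p$ fixed, rational data and positive denominators. Zhang, Sun, Qiao and Gao proved an iteration bound of order $\epsilon^{-(p-1)}$ for this problem. We give a bound in terms of $R$, the least number of linear inequalities in the outcome space that certify the optimal value to within $\epsilon$. Every deterministic method that accesses the feasible set only through subproblems in that space must solve at least $R$ of them. Up to polylogarithmic factors, our algorithm solves at most $R^{p-1}$ linear programs if $p\le3$, and at most $R^{p-1}(\Delta/\epsilon)^{(p-1)/4}$ if $p\ge4$, where $\Delta$ is the total range of the ratios. Up to such factors, it never solves more than $(\Delta/\epsilon)^{(p-1)/2}$. Its running time is polynomial in this count and the input length. Among the methods above, the count is nearly optimal on every instance for $p=2$, and its exponent is optimal for $p=3$. For $p\ge4$, no algorithm runs in time polynomial in $R$ and the input length unless P = NP.

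**Keywords:** global optimization; fractional program; branch and bound; optimality certificate

**Mathematics Subject Classification:** 90C26, 90C32, 90C60

## 1. Introduction

We study the sum-of-linear-ratios problem

$$
\text{(SLR)}\qquad \varphi^*=\min\Big\{\varphi(x)=\sum_{i=1}^p\frac{\mathbf c_i^\top x+c_{0i}}{\mathbf d_i^\top x+d_{0i}}\ :\ x\in\mathcal X\Big\},\qquad \mathcal X=\{x\in\mathbb R^n: Ax\le b\}.
$$

Here $p\ge2$ is fixed, $\mathcal X$ is nonempty and bounded, and the denominators are positive on $\mathcal X$. The input consists of rational data and a rational tolerance $\epsilon>0$. A global $\epsilon$-optimum is a point $x\in\mathcal X$ with $\varphi(x)\le\varphi^*+\epsilon$. Applications in finance, computer vision and hospital management are described in [1].

A single ratio reduces to a linear program by the Charnes–Cooper transformation [2]. Two ratios can be treated by a parametric simplex method [3], but this case is already NP-hard [4]. For fixed $p$ there are approximation schemes under sign assumptions [5, 6], and there are many branch-and-bound (BB) algorithms, for example [7–12].

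The recent BB algorithms branch in a space of dimension $p-1$. Zhang, Sun, Qiao and Gao [1, Theorem 2.7] bound the number of iterations of their algorithm LFRBBR by about

$$
\prod_{i=1}^{p-1}\frac{(p-1)(1-L_i/U_i)(\overline\mu_i-\underline\mu_i)}{\epsilon},\tag{1.1}
$$

where $[\underline\mu_i,\overline\mu_i]$ is the range of the $i$th ratio and $L_i,U_i$ bound the quotient of the $i$th and $p$th denominators. The second-order relaxations of [9–11] have errors quadratic in the width of a rectangle, which leads to the exponent $(p-1)/2$. We claim no novelty for that exponent. Bounds of both kinds count the cells of a grid, so they remain large when the instance has a short proof of optimality.

This paper bounds the work by the length $R$ of the shortest such proof, defined in Section 2.2. The number $R$ refers to no branching rule or relaxation. On each instance, it is a lower bound on the number of subproblems solved by any *outcome-space method*, a class of deterministic algorithms that includes LFRBBR. Let $\Delta$ be the sum of the ranges of the ratios, let $\rho=\max_iU_i/L_i$, and let $\widetilde O$ hide powers of $\log(2\rho\Delta/\epsilon)$. Our main result, Theorem 2.4, is an algorithm that finds a global $\epsilon$-optimum with

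$$
\widetilde O\Big(\min\big\{R^{p-1}\,\Gamma,\ (\Delta/\epsilon)^{(p-1)/2}\big\}\Big),\qquad 
\Gamma=\begin{cases}1,&p\le3,\\ (\Delta/\epsilon)^{(p-1)/4},&p\ge4,\end{cases}\tag{1.2}
$$

linear programs over $\mathcal X$, in time polynomial in this number and the input length. For fixed data and $\epsilon\to0$, this is of smaller order than $\epsilon^{-(p-1)}$. Three cases arise.

- For $p=2$, the count is within a polylogarithmic factor of that of every outcome-space method on every instance (Theorem 2.1).
- For $p=3$, the count is $\widetilde O(R^2)$, and no outcome-space method has a smaller exponent (Theorem 3.1). It can be polylogarithmic in $1/\epsilon$ when even the best tree built from the relaxation of [1] has $\Omega(\epsilon^{-1/6})$ nodes (Theorem 2.5).
- For $p\ge4$, a nearly optimal lower bound is still obtained with $\widetilde O(R^{p-1})$ linear programs (Remark 2.1). However, finding an $\epsilon$-optimum is NP-hard even on instances with $R\le4p-2$ (Theorem 3.2).

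Comparisons with the best certificate of an instance have been made for Lipschitz optimization [13] and convex Pareto curves [14]. The closest work is that of Har-Peled, Jones and Rahul [15], who classify finite point sets against a convex body in dimensions two and three. Our bounding rule is their greedy centerpoint rule. We analyze it with the shallow packing lemma [16], in the spirit of the Macbeath nets of [17]. To pass from finite sets to SLR, we add two ingredients. The first replaces a sublevel set by logarithmically many small finite sets. The second splits the near-optimal part of a certifying polytope into few almost convex pieces. It rests on an identity for cubic polynomials, which explains the threshold at three ratios.

Section 2 develops the algorithm, Section 3 gives the hard instances, and Section 4 concludes.

## 2. Theoretical framework

Implied constants and degrees of polynomials depend only on $p$. "LP" means a linear program consisting of the homogenized constraints of $\mathcal X$ and $O(p)$ further rows. All other computations are charged to the running time.

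### 2.1. Equivalent problem

Let $I=\{1,\dots,p-1\}$. The *outcome* of $x$ is $y(x)=(r_1,\dots,r_p,t_1,\dots,t_{p-1})\in\mathbb R^{2p-1}$, where

$$
r_i=\frac{\mathbf c_i^\top x+c_{0i}}{\mathbf d_p^\top x+d_{0p}},\qquad t_i=\frac{\mathbf d_i^\top x+d_{0i}}{\mathbf d_p^\top x+d_{0p}},\qquad t_p=1 .
$$

Put $\mu_i=r_i/t_i$, $F=\sum_{i=1}^p\mu_i$ and $Y=y(\mathcal X)$. Then SLR is equivalent to $\min_YF$.

The set $Y$ is a linear image of the Charnes–Cooper polytope of $\mathcal X$. Hence, for a rational point $z$, one LP either finds $x\in\mathcal X$ with $y(x)=z$, or yields by Farkas' lemma a linear inequality valid on $Y$ and violated by $z$. We call this LP a *probe* of $z$, and the inequality a *cut*.

With $O(p)$ LPs, compute the ranges $[\underline\mu_i,\overline\mu_i]$ of $\mu_i$ and $[L_i,U_i]$ of $t_i$ on $Y$. Define

$$
D=\{y: L_i\le t_i\le U_i,\ \underline\mu_it_i\le r_i\le\overline\mu_it_i,\ 1\le i\le p\},\qquad S(\gamma)=\{y\in D:F(y)\le\gamma\},
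$$

and let $\Delta=\sum_{i=1}^p(\overline\mu_i-\underline\mu_i)$ and $\rho=\max_iU_i/L_i$. We assume $\Delta>\epsilon$, since otherwise every feasible point is an $\epsilon$-optimum. Set

$$
\sigma=\epsilon/3,\qquad \ell=\log_2(2\rho\Delta/\epsilon),\qquad \lambda_0=\sigma/(2\rho\Delta).
$$

For $y,y'\in D$ and $y_\lambda=y+\lambda(y'-y)$ with $t_i(y_\lambda)\neq0$,

$$
\mu_i(y_\lambda)-\mu_i(y)=\lambda\,\frac{t_i(y')}{t_i(y_\lambda)}\,\big(\mu_i(y')-\mu_i(y)\big).\tag{2.1}
$$

Since $t_i(y_\lambda)\ge L_i-|\lambda|U_i$, it follows that

$$
t_i(y_\lambda)\ge L_i/2\quad\text{and}\quad|F(y_\lambda)-F(y)|\le\sigma\qquad\text{for }|\lambda|\le\lambda_0.\tag{2.2}
$$

**Lemma 2.1.** *With $O(1)$ LPs one can compute $d=\dim Y$ and affine coordinates on $\operatorname{aff}Y$ in which $Y\subseteq[0,1]^d$ and $Y$ contains an axis-parallel cube of side $c_0$, where $c_0>0$ depends only on $p$.*

*Proof.* Start with any $y_0\in Y$. Given $y_0,\dots,y_j$, minimize and maximize over $Y$ each member of a basis of the affine functions vanishing at these points. If all vanish on $Y$, then $d=j$. Otherwise take one, $g$, that does not. Let $y_{j+1}$ maximize $|g|$ on $Y$, and put $g_{j+1}=g/g(y_{j+1})$.

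The map $(g_1,\dots,g_d)$ sends $Y$ into $[-1,1]^d$ and $y_0$ to $0$. It sends $y_1,\dots,y_d$ to the columns of a unit triangular matrix with entries in $[-1,1]$. The inverse of this matrix is bounded in terms of $p$, so the simplex on $y_0,\dots,y_d$ contains a cube of side bounded below in terms of $p$. Rescale to $[0,1]^d$. □

We identify $\operatorname{aff}Y$ with $\mathbb R^d$ by these coordinates and put $P_0=D\cap[0,1]^d$.

### 2.2. Certificates

**Definition 2.1.** The *certificate size* $R$ is the least positive integer for which there are closed halfspaces $H_1,\dots,H_R\supseteq Y$ with $F\ge\varphi^*-\epsilon$ on $D\cap H_1\cap\dots\cap H_R$.

A *query* asks to minimize a function $f:\mathbb R^{2p-1}\to\mathbb R\cup\{+\infty\}$ over $Y$. A correct *answer* is a minimizer $\hat y\in Y$ together with a closed halfspace $H\supseteq Y$ on which $f\ge f(\hat y)$. Any query that always has a correct answer is allowed. This covers linear and linear fractional programs over $\mathcal X$ whose objective and extra constraints involve $x$ only through $y(x)$. Auxiliary variables are minimized out, infeasibility is encoded by $+\infty$, and the dual multipliers supply $H$.

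An *outcome-space method* is a deterministic algorithm that learns about the instance only through queries. It must return an $\epsilon$-optimal point of $Y$ for every instance and all correct answers. The subproblems of LFRBBR are queries, and so are those of our algorithm. Every polytope in $\{t>0\}$ is the outcome set of an instance: take that polytope as $\mathcal X$, with last denominator $1$. The data in this model may be rational throughout or real throughout.

**Theorem 2.1.** *Every outcome-space method makes at least $R$ queries on every instance.*

*Proof.* At least one query is needed. Suppose some $y\in D$ with $F(y)<\varphi^*-\epsilon$ lies in all the halfspaces received. Then every answer is also correct for $\operatorname{conv}(Y\cup\{y\})$. On that instance the method returns the same point of $Y$, which is not $\epsilon$-optimal. So no such $y$ exists, and the halfspaces satisfy Definition 2.1. □

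### 2.3. Level tests

To prove a lower bound we must cut off almost all of a sublevel set. We measure what remains by an index $\kappa(\mathcal A)\in\{0,1,\dots,\infty\}$, defined for $\mathcal A\subseteq[0,1]^d$ by induction on $d$.

For $d=0$, let $\kappa(\mathcal A)=0$ if $\mathcal A\ne\emptyset$, and $\kappa(\emptyset)=\infty$. For $d\ge1$, write $\mathcal A_u=\{u':(u,u')\in\mathcal A\}$ and $B_l=\{u\in[0,1]:\kappa(\mathcal A_u)\le l\}$, and let

$$
\kappa(\mathcal A)=\min\{j+l:\ j,l\in\mathbb Z_{\ge0},\ B_l\text{ contains a closed interval of length }2^{-j}\},
$$

with $\min\emptyset=\infty$. Shrinking a set cannot decrease $\kappa$. A set containing an axis-parallel cube of side $2^{-j}$ has $\kappa\le dj$.

**Lemma 2.2.** *Let $\mathcal A\subseteq[0,1]^d$, $d\le 2p-1$, be given by $N$ rational polynomial inequalities of degree at most $p$. Let $k,e\ge0$ be integers with $\kappa(\mathcal A)\ge k-e$. There is a set $Z\subseteq\mathcal A$ of at most $((N+k+2)2^e)^{O(1)}$ points with $\kappa(\mathcal A\setminus Z)>k$. Its points have dyadic coordinates of $O(k+\log(N+2))$ bits. It is computable in time polynomial in $k$, $2^e$ and the length of the description of $\mathcal A$.*

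*Proof.* For $d=0$ take $Z=\mathcal A$. Let $d\ge1$. The definition of $B_l$ unfolds into $d-1$ stages. Each stage is a disjunction of at most $k+1$ conditions "there is an interval of length $2^{-j}$ all of whose points lie in a set from the previous stage". Quantifier elimination with boundedly many variables and bounded degree takes polynomial time, and returns polynomially many polynomials of bounded degree [18]. We can therefore compute $B_0,\dots,B_k$. Each is a union of at most $c$ intervals, where $c=(N+k+2)^{O(1)}$ is a power of two. Put $B_l=\emptyset$ for $l<0$.

Every component of $B_l$ has length at most $2^{l+e+1-k}$, since a longer one would give $\kappa(\mathcal A)\le k-e-1$. Thus the total length of $B_l$ satisfies

$$
|B_l|\le c\,2^{l+e+1-k}.\tag{2.3}
$$

Let $e'=e+3+\log_2c$. For each $l\in\{0,\dots,k\}$, consider the closed dyadic intervals $J\subseteq B_l$ of length $2^{l-k-1}$. By (2.3), there are at most $c2^{e+2}$ of them, and $|B_{l-e'}|\le|J|/2$. So $J\setminus B_{l-e'}$ has a component of length at least $|J|/(4c)$. Choose a multiple $u$ of $|J|/(8c)$ in it.

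Since $\kappa(\mathcal A_u)>l-e'$, induction gives $Z_{u,l}\subseteq\mathcal A_u$ with $\kappa(\mathcal A_u\setminus Z_{u,l})>l$. Let $Z$ be the union of all the sets $\{u\}\times Z_{u,l}$. The size, bit and time bounds follow because $2^{e'}=8c2^e$ and $d$ is bounded.

Suppose $\kappa(\mathcal A\setminus Z)\le k$. Then for some $l\le k$ we have $\kappa((\mathcal A\setminus Z)_u)\le l$ throughout a closed interval of length $2^{l-k}$. This interval lies in $B_l$ and contains one of the intervals $J$. The point $u$ chosen in $J$ gives a contradiction. □

Put $K=d\lceil\log_2(1/(c_0\lambda_0))\rceil=O(\ell)$. A *test of level $\gamma$* starts from a polytope $P$ with $Y\subseteq P\subseteq P_0$ and performs rounds $k=0,\dots,K$. Round $k$ applies Lemma 2.2 to $P\cap S(\gamma)$ with $e=0$, writing $F\le\gamma$ as $(F-\gamma)\prod_{i\in I}t_i\le0$. It then applies a *rule*, which either adds cuts to $P$ until all of $Z$ is removed, or *interrupts* the test. By induction, $\kappa(P\cap S(\gamma))\ge k$ at the start of round $k$, as the lemma requires.

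**Lemma 2.3.** *If a test of level $\gamma$ is completed, then $F>\gamma-\sigma$ on its final polytope $P$.*

*Proof.* Suppose $y\in P$ and $F(y)\le\gamma-\sigma$. By (2.2), $y+\lambda_0(Y-y)\subseteq P\cap S(\gamma)$. This set contains a cube of side $c_0\lambda_0$, so $\kappa(P\cap S(\gamma))\le K$. But $\kappa(P\cap S(\gamma))>K$ after the last round. □

Both of our rules probe centerpoints. A nonempty finite set $Q\subset\mathbb R^{2p-1}$ has a *centerpoint* $z\in\operatorname{conv}Q$, meaning that every closed halfspace containing $z$ contains at least $|Q|/(2p)$ points of $Q$ [19]. A rational centerpoint is computable in polynomial time in fixed dimension. A cut that removes $z$ removes at least $|Q|/(2p)$ points of $Q$.

### 2.4. Bounding rule

The bounding rule has an integer budget $\nu\ge1$. Start with $V=\emptyset$, and repeat the following steps while $Z\ne\emptyset$.

1. Among the open halfspaces $H$ disjoint from $V$, choose one maximizing $w=|H\cap Z|$. If $w<|Z|/\nu$, interrupt.
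2. Probe a centerpoint $z$ of $H\cap Z$. If $z\in Y$, add $z$ to $V$. Otherwise add the cut to $P$ and delete from $Z$ the points that violate it.

We use the following case of the shallow packing lemma [16]. *Let $Z'\subset\mathbb R^{2p-1}$ be finite and $1\le w\le|Z'|$. Consider a family of subsets of $Z'$ cut out by halfspaces, each with at most $w$ points, whose pairwise symmetric differences have at least $w/(4p)$ points. Such a family has $O((|Z'|/w)^{p-1})$ members.*

**Theorem 2.2.** *On a nonempty set $Z$, the bounding rule adds $O(\nu\log(2|Z|))$ cuts and makes $O(\nu^{p-1}\log(2|Z|))$ probes. If $\nu\ge R$ and $\gamma<\varphi^*-\epsilon$, it does not interrupt a test of level $\gamma$.*

*Proof.* Each cut removes at least a fraction $1/(2p\nu)$ of the remaining points, which bounds the number of cuts.

The value $w$ never increases, because $Z$ shrinks and $V$ grows. Divide the probes into consecutive phases: a phase that starts with $w=w_0$ lasts while $w>w_0/2$. There are at most $\log_2(2|Z|)$ phases. Fix one, and let $Z'$ be the set of remaining points at its start. Then $|Z'|\le\nu w_0$. Every halfspace chosen in the phase was eligible at its start, so it contains at most $w_0$ points of $Z'$.

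Consider two feasible probes in this phase. Let the earlier use $H$ and $z$, and the later use $H'$. Since $z$ was added to $V$, it lies in the closed halfspace complementary to $H'$. The centerpoint property gives $|(H\setminus H')\cap Z'|\ge w_0/(4p)$. By the shallow packing lemma, the phase has $O(\nu^{p-1})$ feasible probes.

Finally, if $\gamma<\varphi^*-\epsilon$, the complements of the $R$ halfspaces in Definition 2.1 cover $Z$. They are disjoint from $V\subseteq Y$, so $w\ge|Z|/R$ at every step. □

### 2.5. Branching rule

A partition $\mathcal C$ of a subset of $D$ is *almost convex at level $\gamma$* if

$$
F\le\gamma+\sigma\quad\text{on }\operatorname{conv}(C\cap S(\gamma))\qquad\text{for every }C\in\mathcal C.
$$

The branching rule uses such a partition of the initial polytope of the test. While some class $C$ meets $Z$, probe a centerpoint $z$ of $C\cap Z$. If $z\notin Y$, add the cut and delete the points that violate it. If $z\in Y$, interrupt and return the point $x$ found by the probe.

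The rule makes $O(|\mathcal C|\log(2|Z|))$ probes, and a returned point satisfies $\varphi(x)\le\gamma+\sigma$. We now construct the partitions. Convex combinations are written as expectations $\bar y=\mathbb Ey$ of finitely supported random points.

*The grid partition.* Let $0<h\le1$. For $i\in I$ and $y\in D$, let $\tau_i$ be the number of the form $2^jL_i$ for which $T_i=t_i/\tau_i\in[1,2)$, and put $v_i=\mu_i/\Delta+T_i$. Two points are in the same class of $\mathcal G(h)$ if they have the same $\tau_i$ and the same $\lfloor v_i/h\rfloor$ for all $i\in I$. There are $O((\ell/h)^{p-1})$ possible labels. Branching on a ratio plus a multiple of its denominator is taken from [10].

**Lemma 2.4.** *If $y$ is supported in one class of $\mathcal G(h)$, then*

$$
F(\bar y)-\mathbb EF(y)\le\Delta\sum_{i\in I}\Big(\frac{h^2}8-\frac{\operatorname{Var}T_i}4\Big).\tag{2.4}
$$

*In particular, $\mathcal G(h)$ is almost convex at every level if $p\Delta h^2\le\sigma$.*

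*Proof.* The function $\mu_p$ is linear. For $i\in I$ we have $\mu_i(\bar y)=\mathbb E[T_i\mu_i]/\mathbb ET_i$, so

$$
\mu_i(\bar y)-\mathbb E\mu_i=\Delta\,\frac{\operatorname{Cov}(T_i,v_i)-\operatorname{Var}T_i}{\mathbb ET_i}.
$$

Now use $2\operatorname{Cov}(T_i,v_i)\le\operatorname{Var}T_i+\operatorname{Var}v_i$, $\operatorname{Var}v_i\le h^2/4$ and $1\le\mathbb ET_i\le2$. □

Let $h_2$ be the largest power of two with $p\Delta h_2^2\le\sigma$. Let $N_2=\widetilde O((\Delta/\epsilon)^{(p-1)/2})$ be the number of possible labels of $\mathcal G(h_2)$. For each class $C$, we have $F<\varphi^*$ on the closed convex hull of $C\cap S(\varphi^*-\epsilon)$. One halfspace therefore separates this hull from $Y$, and

$$
R\le N_2=2^{O(\ell)}.\tag{2.5}
$$

*The partition adapted to a polytope.* Let $P\subseteq P_0$ be given by $N$ inequalities. Its barycentric subdivision has one simplex for each complete flag of faces. By the upper bound theorem for flags [20], applied to the polar of $P$, there are $O(N^{\lfloor d/2\rfloor})=O(N^{p-1})$ simplices. Assign each point of $P$ to the first simplex containing it.

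Put $\delta=\lambda_0/(20p)$. Cover $[0,1]$ by $[0,\delta]$ and $O(\ell)$ consecutive intervals $(a,1.1a]$. Two points are in the same class of $\mathcal W(P)$ if they are assigned to the same simplex and their corresponding barycentric coordinates lie in the same intervals. Thus $|\mathcal W(P)|=O(N^{p-1}\ell^{2p})$.

**Theorem 2.3.** *Suppose $F\ge\gamma_0$ on $P$, and let $\gamma\le\gamma_0+6\sigma$.*

*i) If $p\le3$, then $\mathcal W(P)$ is almost convex at level $\gamma$.*

*ii) For every $p$ there is $c_1>0$, depending only on $p$, such that the common refinement of $\mathcal W(P)$ and $\mathcal G(h)$ is almost convex at level $\gamma$ whenever $h\le c_1(\sigma/\Delta)^{1/4}$.*

*Proof.* Let $y$ be supported in $C\cap S(\gamma)$ for one class $C$. Put $G=F-\gamma_0+\sigma$ and $g=\gamma-\gamma_0+\sigma$. Then $0<G(y)\le g\le7\sigma$, and we must show that $G(\bar y)\le g+\sigma$.

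Independently of $y$, let $\xi=10$ with probability $9/19$ and $\xi=-9$ with probability $10/19$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=\mathbb E\xi^3=90$. Put $\tilde y=\bar y+\xi(y-\bar y)$. Expanding about $\bar y$ shows that every polynomial $Q$ of degree at most three satisfies

$$
89\,Q(\bar y)=90\,\mathbb EQ(y)-\mathbb EQ(\tilde y).\tag{2.6}
$$

Consider a barycentric coordinate in the simplex of $C$. If it lies in $(a,1.1a]$ on $C$, its value at $\tilde y$ is at least $a-10(0.1a)=0$. If it lies in $[0,\delta]$, its value at $\tilde y$ is at least $-10\delta$. There are at most $2p$ coordinates. Collecting the positive and the negative ones gives $\tilde y=(1+\lambda)y'-\lambda y''$, with $y',y''$ in the simplex and $0\le\lambda\le20p\delta=\lambda_0$. By (2.2),

$$
t_i(\tilde y)>0\ \ (i\in I),\qquad G(\tilde y)\ge0.\tag{2.7}
$$

i) Let $\pi=\prod_{i\in I}t_i$. Then $Q=\pi G$ is a polynomial of degree at most $p\le3$, and $Q(\tilde y)\ge0$. Taking $\xi=-9$ in (2.7) gives $t_1(y)<\frac{10}9t_1(\bar y)$. Since $\pi$ is $t_1$ or $t_1t_2$, it follows that $\mathbb E\pi(y)\le\frac{10}9\pi(\bar y)$. By (2.6),

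$$
89\,\pi(\bar y)G(\bar y)\le90\,g\,\mathbb E\pi(y)\le100\,g\,\pi(\bar y).
$$

Hence $G(\bar y)\le g+11g/89<g+\sigma$.

ii) By Lemma 2.4 we may assume $\sigma<p\Delta h^2$. Take two points $y',y''\in C\cap S(\gamma)$ and apply (2.4) to the uniform distribution on them. Their midpoint lies in $P$, so the left side is at least $-6\sigma$. This gives

$$
\sum_{i\in I}\big(T_i(y')-T_i(y'')\big)^2\le2ph^2+96\sigma/\Delta\le98ph^2 .
$$

So for $i\in I$, on $C\cap S(\gamma)$, the function $T_i$ varies by at most $10\sqrt p\,h$, and $\mu_i=\Delta(v_i-T_i)$ varies by at most $11\sqrt p\,\Delta h$. By (2.1),

$$
\mu_i(\bar y+\lambda(y-\bar y))=\mu_i(\bar y)+\frac{\lambda\beta_i}{1+\lambda\alpha_i},
$$

where

$$
\alpha_i=\frac{t_i(y)}{t_i(\bar y)}-1,\qquad \beta_i=(1+\alpha_i)\big(\mu_i(y)-\mu_i(\bar y)\big).
$$

Here $\alpha_p=0$. For $i\in I$ we have $\alpha_i=O(h)$ and $\beta_i=O(\Delta h)$, because $\mu_i(\bar y)$ is a weighted mean of the values $\mu_i(y)$.

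Let $Q$ be the cubic Taylor polynomial of $G$ at $\bar y$. Along the line above,

$$
G-Q=-\sum_{i\in I}\frac{\lambda^4\alpha_i^3\beta_i}{1+\lambda\alpha_i}.
$$

If $c_1$ is small enough, then $|\alpha_i|\le1/20$, and $|G-Q|=O(\Delta h^4)$ is at most $\sigma/4$ for $|\lambda|\le10$. By (2.6) and (2.7), $89\,G(\bar y)\le90(g+\sigma/4)+\sigma/4$. Hence $G(\bar y)<g+\sigma$. □

The fourth-root scale in ii) is familiar from the work of Fefferman and Phong on nonnegative smooth functions [21].

Let $h_4$ be the largest power of two not exceeding $c_1(\sigma/\Delta)^{1/4}$. Define $\mathcal C(P)$ to be $\mathcal W(P)$ if $p\le3$, and its common refinement with $\mathcal G(h_4)$ if $p\ge4$. With $\Gamma$ as in (1.2),

$$
|\mathcal C(P)|=\widetilde O(N^{p-1}\Gamma).\tag{2.8}
$$

### 2.6. The algorithm and its complexity

**Algorithm 1.**

**Step 0 (initialization).** Compute $D$, $P_0$ and a feasible point. Set $\nu=1$. Abandon Steps 1–3 and go to Step 4 as soon as they have made $N_2$ probes in total.

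**Step 1 (bounding).** Set $\gamma_-=\sum_i\underline\mu_i$, $\gamma_+=\sum_i\overline\mu_i$ and $P=P_0$. While $\gamma_+-\gamma_->\sigma$, test the level $\gamma=(\gamma_-+\gamma_+)/2$, starting from $P_0$, with the bounding rule and budget $\nu$.

- If the test is interrupted, set $\gamma_+=\gamma$.
- Otherwise set $\gamma_-=\gamma$ and let $P$ be its final polytope.

At the end, put $\gamma_0=\gamma_--\sigma$.

**Step 2 (branching).** For $j=1,\dots,6$, test the level $\gamma_0+j\sigma$, starting from the polytope $P$ of Step 1, with the branching rule and the partition $\mathcal C(P)$. If a test returns a point $x$, output it and stop.

**Step 3.** Double $\nu$ and go to Step 1.

**Step 4 (safeguard).** Bisect $[\sum_i\underline\mu_i,\sum_i\overline\mu_i]$ as in Step 1, using the branching rule with $\mathcal G(h_2)$. Output the best feasible point found.

**Theorem 2.4.** *Fix $p\ge2$. For rational data and $0<\epsilon<\Delta$, Algorithm 1 returns a global $\epsilon$-optimum of* SLR *after solving*

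$$
\widetilde O\Big(\min\big\{R^{p-1}\Gamma,\ (\Delta/\epsilon)^{(p-1)/2}\big\}\Big)
$$

*LPs, where $\Gamma=1$ for $p\le3$ and $\Gamma=(\Delta/\epsilon)^{(p-1)/4}$ for $p\ge4$. Its running time is polynomial in this number and the input length.*

*Proof. Correctness.* By Lemma 2.3, Step 1 ends with $F\ge\gamma_0$ on $P$. So Theorem 2.3 applies to all six levels of Step 2. A point returned at index $j$ has $\varphi(x)\le\gamma_0+(j+1)\sigma$. Also $\varphi^*\ge\gamma_0+(j-2)\sigma$, by Step 1 if $j=1$ and by the completed previous test if $j>1$. Thus $\varphi(x)\le\varphi^*+\epsilon$.

In Step 4, we always have $\varphi^*\ge\gamma_--\sigma$, and the best known value is at most $\gamma_++\sigma$. The final gap is at most $3\sigma=\epsilon$.

*The final budget.* Suppose $\nu\ge R$. By Theorem 2.2, $\gamma_+\ge\varphi^*-\epsilon$ throughout Step 1. Therefore

$$
\gamma_0\ge\varphi^*-5\sigma.\tag{2.9}
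$$

Completing the sixth test of Step 2 would prove $\varphi^*>\gamma_0+5\sigma$, contrary to (2.9). So the budget is not doubled again, and always $\nu<2R$.

*The size of the sets $Z$.* Consider a test in which the initial number of inequalities, and the parameter $\nu$ or $|\mathcal C|$, are $2^{O(\ell)}$. By Lemma 2.2 and the bounds for the two rules, its final number $N$ of inequalities satisfies $N\le2^{O(\ell)}\log(N+K+2)$. Hence $N=2^{O(\ell)}$, and $\log(2|Z|)=O(\ell)$ for every nonempty $Z$ in the test. By (2.5) this applies to Steps 1 and 4, and then by (2.8) to Step 2.

*The number of LPs.* A test has $O(\ell)$ rounds. So each test in Step 1 adds $O(\nu\ell^2)$ cuts and makes $O(\nu^{p-1}\ell^2)$ probes, and Step 1 runs $O(\ell)$ tests. Its polytope $P$ has $O(\nu\ell^2)$ inequalities. By (2.8), Step 2 makes $\widetilde O(\nu^{p-1}\Gamma)$ probes.

Summing over $\nu=1,2,4,\dots$ shows that Steps 1–3 make $\widetilde O(R^{p-1}\Gamma)$ probes. By construction they also make at most $N_2$. Step 4 makes $O(\ell^3N_2)$ probes, and it is reached only if Steps 1–3 have made $N_2$. The bound follows.

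*Running time.* The number $\ell$ is polynomial in the input length, and there are $O(\ell^3)$ rounds in all. Each set $Z$ has size polynomial in $\ell$ and the number of probes made so far. Its points have $O(\ell)$ bits in the coordinates of Lemma 2.1, regardless of the lengths of earlier cuts. So centerpoints, and cuts obtained from basic Farkas multipliers, have polynomial length, with no growth from one round to the next.

The halfspace in the bounding rule is found by enumerating the polynomially many subsets of $Z\cup V$ cut out by halfspaces. The branching rule needs only the subdivision of $P$ and the class labels of the points of $Z$. All of this takes polynomial time in fixed dimension, and each LP is solvable in polynomial time. □

**Remark 2.1.** The factor $\Gamma$ is needed only to find a good point. For any fixed $p$, run Step 1 alone with $\nu=1,2,4,\dots$. By (2.9), after $O(R^{p-1}\ell^3)$ LPs it has produced $O(R\ell^2)$ inequalities that prove a lower bound of at least $\varphi^*-2\epsilon$.

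### 2.7. Differences from rectangular BB algorithms

On a box $a_i\le\mu_i\le b_i$, $0<l_i\le t_i\le u_i$ $(i\in I)$, the relaxation of [1, Eq (2.11)] underestimates $\mu_i$ by

$$
\min\big\{(b_i-\mu_i)(t_i/l_i-1),\ (\mu_i-a_i)(1-t_i/u_i)\big\}.\tag{2.10}
$$

Call a family of boxes *complete* if it covers $Y$ and, in each box, the resulting underestimate of $F$ is at least $\varphi^*-\epsilon$ at all feasible points. Any finished tree that uses this relaxation yields a complete family, whatever its branching points and however it tightens $l_i$ and $u_i$. Regions discarded by the elimination rule of [1] count as boxes, since that rule uses a weaker bound. It produces $O(p)$ of them per iteration.

**Theorem 2.5.** *Let $0<\epsilon\le1$, $\mathcal X=[0,1]$ and*

$$
\varphi(x)=\frac4{1+x}-\frac1{1+2x}+\frac{2x}1=3+\frac{4x^3}{(1+x)(1+2x)}.
$$

*Then $R\le10$, so Algorithm 1 solves $\log^{O(1)}(2/\epsilon)$ LPs, up to a constant factor. Every complete family has at least $\epsilon^{-1/6}/7$ boxes.*

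*Proof.* The set $Y$ is a segment in $\mathbb R^5$, so it is an intersection of ten halfspaces.

The points $x\in[0,\epsilon^{1/3}]$ whose outcomes lie in a given box form an interval $J$. We have $|\mu_1'(x)|\ge1$ and $t_1=1+x\le2$. At the midpoint of $J$, the error (2.10) for $i=1$ is therefore at least $(|J|/2)(|J|/4)$. At that point $\varphi\le\varphi^*+4\epsilon$, so completeness gives $|J|^2/8\le5\epsilon$. Thus $|J|<7\sqrt\epsilon$, and these intervals must cover $[0,\epsilon^{1/3}]$. □

## 3. Hard instances

### 3.1. The exponent of the certificate size

**Lemma 3.1.** *Let $\mathcal V\subset\{t>0\}$ be a finite set of at least two points. Let $Y_0$ be the convex hull of the midpoints of pairs of distinct points of $\mathcal V$, and suppose $\min_{Y_0}F>\max_{\mathcal V}F+\epsilon$. Then every outcome-space method can be forced to make $|\mathcal V|-1$ queries on one of the instances $Y_v=\operatorname{conv}(Y_0\cup\{v\})$, $v\in\mathcal V$.*

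*Proof.* A closed halfspace containing $Y_0$ misses at most one point of $\mathcal V$, since otherwise it would miss a midpoint. In particular, for $v\ne v'$, each such halfspace contains $Y_v$ or $Y_{v'}$. Hence $Y_v\cap Y_{v'}=Y_0$.

Answer every query as for $Y_0$. Each answer is correct for all but at most one $Y_v$. After at most $|\mathcal V|-2$ queries, two instances $Y_v$ and $Y_{v'}$ remain consistent with the answers. A point feasible for both lies in $Y_0$ and is $\epsilon$-optimal for neither. So the method cannot stop. □

**Theorem 3.1.** *Let $p,q\ge2$ be integers and $\epsilon=1/(9q^2)$. Every outcome-space method can be forced to make $(q+1)^{p-1}-1$ queries on an instance with $\Delta\le2p$, $\rho\le2$ and $R\le(p-1)(q+1)+2$. Hence no such method has a bound $\widetilde O(R^a)$ with $a<p-1$.*

*Proof.* Let $\mathcal V$ consist of the points with

$$
t_i\in\{1,1+1/q,\dots,2\},\quad r_i=t_i^2\quad(i\in I),\qquad r_p=-\sum_{i\in I}t_i .
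$$

Its convex hull is described by one equation and by $p-1$ polygons with $q+1$ edges each. On this hull, $F=\sum_{i\in I}(r_i-t_i^2)/t_i$, and all the terms are nonnegative. Also $F=0$ on $\mathcal V$. So every $Y_v$ has $\varphi^*=0$ and satisfies the stated bounds.

The function $\sum_{i\in I}(r_i-t_i^2)$ is concave and is at least $1/(4q^2)$ at each midpoint. Thus $F\ge1/(8q^2)>\epsilon$ on $Y_0$, and Lemma 3.1 applies. The last claim follows because $\ell=O(\log q)$. □

### 3.2. Four or more ratios

With four ratios, the near-optimal set can follow a curve inside a polytope with few facets.

**Theorem 3.2.** *Fix $p\ge4$.*

*i) For every integer $q\ge2$, every outcome-space method can be forced to make $q$ queries on an instance with $R\le4p-2$, $\rho=O(1)$ and $\Delta/\epsilon=O(q^8)$.*

*ii) Unless* P = NP, *no algorithm finds a global $\epsilon$-optimum in time polynomial in the input length on all instances with $R\le4p-2$.*

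*Proof.* Let $\eta=\epsilon/72$. On the rectangle $(s,w)\in[1,2]\times[1,4]$, consider

$$
\varphi=\frac{w/\eta}{s}-\frac{w/\eta}{s+\eta w}-\frac{s/\eta}{1+\eta s}+\frac{s/\eta-2w}{1}
=\frac{(w/s)^2}{1+\eta w/s}+\frac{s^2}{1+\eta s}-2w,
$$

preceded by $p-4$ ratios $0/1$. Since $(w/s)^3+s^3\le72$,

$$
\frac{(w-s^2)^2}{s^2}-\epsilon\ \le\ \varphi\ \le\ \frac{(w-s^2)^2}{s^2}.\tag{3.1}
$$

The outcome is an injective affine function of $(s,w)$. The image of the rectangle is therefore an intersection of $4p-2$ halfspaces, and $F\ge-\epsilon$ on it. If the feasible set maps into the rectangle and has a point with $w=s^2$, then $\varphi^*\le0$, and hence $R\le4p-2$.

i) Take $\epsilon=1/(129q^4)$. Let $\mathcal V$ consist of the outcomes of $(s,s^2)$ for $s\in\{1,1+1/q,\dots,2\}$. By concavity, $w-s^2\ge1/(4q^2)$ on $Y_0$. By (3.1), $F\ge1/(64q^4)-\epsilon>\epsilon$ on $Y_0$, while $F\le0$ on $\mathcal V$. Apply Lemma 3.1, and note that $\Delta=O(1/\epsilon)$.

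ii) We use Matsui's device [4] of encoding binary vectors on a parabola. Take a 3-CNF formula with $k$ variables. Let $\mathcal X$ have variables $z_i\in[0,1]$ and $\omega_{ij}\in[0,1]$ for $i<j$, with $\omega_{ij}\ge z_i+z_j-1$. For each clause, require that its literals, read as $z_i$ or $1-z_i$, sum to at least one. Put

$$
u=\sum_i9^{-i}z_i,\qquad s=1+u,\qquad w=1+2u+\sum_i81^{-i}z_i+2\sum_{i<j}9^{-i-j}\omega_{ij}.
$$

Then $(s,w)$ lies in the rectangle. Let $\delta_i=\min\{z_i,1-z_i\}$. We have $z_i(1-z_i)\ge\delta_i/2$, $\omega_{ij}-z_iz_j\ge-\delta_i$ and $2\sum_{j>i}9^{-j}\le9^{-i}/4$. Hence

$$
w-s^2=\sum_i81^{-i}z_i(1-z_i)+2\sum_{i<j}9^{-i-j}(\omega_{ij}-z_iz_j)\ \ge\ \frac14\sum_i81^{-i}\delta_i .
$$

Take $\epsilon=81^{-2k}/1200$, which has $O(k)$ bits. Suppose the formula is satisfiable. A satisfying assignment with $\omega_{ij}=z_iz_j$ gives $w=s^2$, so $\varphi^*\le0$ and $R\le4p-2$.

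By (3.1), every $\epsilon$-optimum then has $(w-s^2)^2\le8\epsilon<(81^{-k}/12)^2$, so all $\delta_i<1/3$. Each clause has a literal of value at least $1/3$, and therefore greater than $2/3$. Rounding $z$ gives a satisfying assignment. Running the supposed algorithm up to its polynomial time bound and checking the rounded output would thus decide 3-SAT. □

## 4. Conclusions

For fixed $p$, the grid bound (1.1) can be replaced by the bound (1.2), which depends on the smallest certificate of the instance. Unless P = NP, SLR is solvable in time polynomial in the certificate size and the input length exactly when $p\le3$. For $p=2$ and $p=3$, the count $\widetilde O(R^{p-1})$ has the best exponent possible for outcome-space methods.

Two questions remain. For $p\ge4$ and $R\le4p-2$, the best exponent of $\Delta/\epsilon$ for outcome-space methods lies between $1/8$ and $(p-1)/4$, and we have not determined it. Also, the computation between probes is polynomial but of high degree. We report no numerical experiments, and a practical version would need a cheaper substitute for Lemma 2.2.
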